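# Rational Consensus without Collateral for Impatient Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Atomic BroadCast (ABC) lets $n$ players agree on a growing ledger. We study it in partially synchronous networks with $t$ Byzantine players and $k$ rational players who profit from forks. Quorum intersection excludes forks when $n>3t+k$. Existing protocols that go further depend on deposits and rewards, and these can leave equilibria in which the coalition forks anyway.

We show that discounting can replace money. Our protocol iRFT (impatient Rational Fault Tolerance) has no deposits, fines or rewards. It works whenever $n>\max(3t,\,2t+k)$, so at $t\approx n/3$ the coalition may comprise almost two thirds of the players. For any chosen $\varepsilon>0$, *every* Nash equilibrium forks with probability at most $\varepsilon$, even against an adaptive scheduler. An equilibrium that is best for the whole coalition exists, and every such equilibrium is also live and censorship resistant with probability at least $1-\varepsilon$.

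We assume synchronized clocks, private authenticated channels, signatures and a threshold coin. Rational players know who is honest, gain from each honest player's progress, and have known bounds on their patience and fork gain. The price is latency: when many votes are missing, honest players wait for about the discount horizon, and an error bound independent of the stabilization time uses epochs of growing length. We prove that, for fixed other parameters, the wait is necessary up to a logarithmic factor when $n\le 3t+k$. The resilience is optimal for protocols with transferable proofs of finality.

**Keywords:** distributed consensus, blockchains, rational players, discounting, equilibrium analysis

## 1 Introduction

Byzantine agreement in a partially synchronous network requires $n>3t$ [2, 3]. In a blockchain, many of the remaining players are rational and would help to fork the ledger if that paid. Suppose there are $k$ of them. If they value progress, quorums of size $n-t$ suffice as long as $n>3t+k$ [6, 8]. At $t=\lceil n/3\rceil-1$, this allows at most two rational players.

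The usual way past this bound is collateral. TRAP [7] pays a colluder to expose the others out of their deposits. Srivastava and Gujar [1] asked what happens when consensus is repeated and payoffs are discounted. They pointed to a second equilibrium, in which nobody exposes anybody, and argued that one secure equilibrium is therefore insufficient. Their protocol pRFT handles $t<n/4$ and $t+k<n/2$, a region contained in $n>3t+k$. They left open the gap between this guarantee and their impossibility results.

Collateral has further difficulties. Under partial synchrony, attackers can withdraw before they are slashed [11]. Colluders can also coordinate in ways that withstand rewards for reporting [12]. We therefore ask whether a ledger can be safe in every equilibrium beyond $n>3t+k$, and whether money is needed for this at all.

### Our Approach

The model of [1] already contains a substitute for money. Its fork-seeking players dislike steps without progress, and they discount the future. An honest player can thus reward them by confirming a block sooner.

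In iRFT, an honest player waits before appending a block. The wait shrinks as it sees more distinct signers in the certificates for that position. Roughly, if a coalition is about to fork the ledger, one of its rational members holds a certificate that the second victim has not seen. Showing this certificate corrects the victim's block and shortens its wait. We choose the wait so that the earlier confirmation is worth more than the later fork. It benefits *all* rational players, so they have no reason to punish the one who shows the certificate.

Two obstacles remain. First, the adversary may retaliate by stalling the network. We let certificates be shown in private *tips*, which affect no honest message until retaliation is too late to matter. Second, a certificate may be known only to Byzantine players, who can show it selectively. We make players climb a ladder of certificates, and draw the decisive level afterwards. With high probability, whenever a decisive certificate exists, a quorum already holds one.

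| Protocol | Network | Resilience | Collateral |
|---|---|---|---|
| Quorum intersection [6, 8] | partially synchronous | $n>3t+k$ | not needed for safety |
| pRFT [1] | partially synchronous | $t<n/4,\ t+k<n/2$ | yes |
| TRAP [7], one decision | partially synchronous | $n>\max(3t+\frac32k,\,2(t+k))$ | yes |
| CoBRA [8] | synchronous | $t<n/3,\ t+k<2n/3$ | yes |
| STAKE [9] | partially synchronous; partition attacks succeed with bounded probability | $t<n/3,\ t+k<2n/3$ | yes |
| **iRFT**, error $\varepsilon$ | partially synchronous | $n>\max(3t,\,2t+k)$ | **none** |

*Table 1: Resilience against fork-seeking players. Utility models and solution concepts differ between rows.*

### 1.1 Our Contributions

In the model of Sections 3 and 4, we prove the following about iRFT for $n>\max(3t,2t+k)$ (Theorem 6).

- It is an ordinary, error-free ABC protocol when at most $t$ players deviate.
- Every Nash equilibrium, and every profile of undominated strategies, forks with probability at most $\varepsilon$.
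- A Pareto-dominant equilibrium exists. Every such equilibrium achieves ABC with probability at least $1-\varepsilon$.

This covers honest majority with the full Byzantine bound $t<n/3$, and extends to honest minorities. We also prove two limits.

- If $3t<n\le 3t+k$, a protocol without payments needs latency $\Omega(1/(1-\delta))$ when $t$ players are silent, where $\delta$ is the discount factor and the other parameters are fixed (Theorem 1). Impatience is therefore essential.
- If $n\le 2t+k$, the coalition can fabricate conflicting proofs of finality in any protocol that provides such proofs (Theorem 2).

## 2 Related Work

**Byzantine Agreement and ABC.** Our locking rule follows the line of [3, 4, 5], and our equivocation check resembles that of Sync HotStuff [18]. Forming blocks from a quorum of batches is taken from HoneyBadger [17]. Flexible BFT [6] tolerates players who attack safety but not liveness, by quorum intersection alone.

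**Rational Agreement.** Mixed Byzantine and rational models go back to [13, 14]. TRAP [7] proves baiting necessary when payoffs do not depend on the time of decision. SNARE [10] adapts baiting to larger quorums, and needs no deposits in the regime where quorum intersection prevents forks. STAKE [9] reaches coalitions of almost $2n/3$ using stake, rewards for betrayers and bounded liquidity. It establishes one secure equilibrium.

CoBRA [8] reaches the same size under synchrony. Like us, it asks that harmful strategies be dominated, and it confirms faster when participation is high. Its impossibility theorems for partial synchrony concern protocols that commit on seeing a quorum certificate, with monetary utilities and no allowed error. Budish, Lewis-Pye and Roughgarden [11] show that a fork cannot be made expensive under partial synchrony. Our result is consistent with these theorems. We never punish a fork. We give the coalition an earlier opportunity that it prefers.

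**Delay and Randomization.** Delay is a familiar substitute for payment in mechanism design [19]. Delayed rewards [20] and timing games [21] have been studied for blockchains. Our ladder with a hidden decisive level adapts the randomized coordinated attack protocol of Varghese and Lynch [15]. To our knowledge, using confirmation time to make a forking coalition disclose its own certificates is new.

## 3 Preliminaries

### 3.1 Ledgers and Agreement

Each honest player appends blocks of transactions to a ledger, at positions $1,2,\dots$ called *slots*. A *fork* has occurred once two honest ledgers have different blocks in the same slot.

**Definition 1 (Robust run).** A run is *robust* if no fork occurs, every honest ledger grows without bound, and every transaction given to all honest players eventually appears in every honest ledger.

A *quorum* is a set of at least $n-t$ players.

### 3.2 Cryptographic and Network Preliminaries

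**Network.** Clocks are synchronized, and time proceeds in steps $x=1,2,\dots$. In each step, a non-Byzantine player reads its incoming messages and then sends one message, possibly empty, to every player including itself. A message sent at step $x$ arrives at a step between $x+1$ and $\max(x,\mathrm{GST})+1$. The stabilization time $\mathrm{GST}\ge0$ is unknown to the protocol.

Channels are authenticated, and a player cannot lend its channels to another. They are also private: only the endpoints learn anything about a message's content or length.

**Signatures and coin.** We treat cryptography as ideal. Honest signatures cannot be forged. The other players may share their keys. For each $e\ge1$, the setup fixes an independent random coin $c_e$. A *share* of it is a signature on $(\textsf{coin},e)$, and an *opening* is a set of shares from a quorum. A player learns $c_e$ exactly when it holds an opening. This is the threshold coin of [16].

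## 4 Our Model

### 4.1 The Game

The players are partitioned into honest players $H$, rational players $K$ and Byzantine players $T$. Here $|K|\le k$, $|T|\le t$ and $t\ge1$. Honest players follow the protocol and do not know the partition. As in [7], rational players know it.

**Strategies.** A rational player may send arbitrary messages as a function of its history and random choices. Only to guarantee that an optimal profile exists, we assume that finitely many transactions, statements and messages are available at each step. These include everything that the protocol and the strategies below require.

**Utility Structure.** Let $S_x\subseteq H$ be the set of players who append a block at step $x$. Each rational player receives
$$
U=\sum_{x\ge1}\delta^x u_x,\qquad
u_x=\begin{cases}\gamma&\text{if a fork has occurred by the end of step }x,\\ f(S_x)&\text{otherwise.}\end{cases}
$$
Here $0<\delta<1$ and $\gamma>0$. The function $f$ takes values in $[-\alpha,0]$ and satisfies
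$$f(S\cup\{p\})\ge f(S)+\beta\qquad(p\in H\setminus S)$$
for some $\beta>0$. The protocol knows $\alpha,\beta,\gamma,\delta$.

The fork-seeking type $\theta=1$ of [1] receives $-\alpha$ for no progress, $0$ for normal execution and $\alpha$ for a fork. We additionally specify the payoff of partial progress. For example, $f(S)=-\alpha(1-|S|/|H|)$ allows $\beta=\alpha/n$. There is no penalty term, and a fork pays $\gamma$ forever.

### 4.2 Threat Model

An *adversary* fixes GST, controls $T$, supplies the transactions and schedules all messages. It may be randomized, and may adapt to everything that $T$ receives. In particular, it may promise fast delivery to rational players who cooperate and threaten those who do not. Players learn about honest ledgers only through messages. Section 6 ends by removing this restriction.

For the positive results we assume
$$n>3t,\qquad d:=n-2t-k\ge1 .$$
Two facts follow.

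- **(Q1)** Every quorum contains at least $d$ honest players.
- **(Q2)** Any two quorums share at least $n-2t>t$ players, and hence a non-Byzantine player.

### 4.3 Equilibrium & Incentive Compatibility

A partition and an adversary define a game among the rational players, with payoff $\mathbb E[U]$. A *Nash equilibrium* is a profile in which no player gains by changing its strategy alone. A strategy is *dominated* if another does at least as well against every adversary and all strategies of the others, and better in some case.

A profile is *optimal* if it maximizes $\mathbb E[U]$. Such a profile is an equilibrium from which no group can profitably deviate, and every rational player weakly prefers it to every other profile. It is the Pareto-dominant, or focal, equilibrium that [1] asks to be secure.

We seek safety in all equilibria and liveness in the optimal ones. We do not claim that following the protocol to the letter is a best response, since a scheduler can reward a harmless deviation with faster delivery. Nor do we claim liveness in all equilibria, since universal silence can be an equilibrium.

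### 4.4 Impossibilities

Call a run *basic* for a transaction $tx$ if $\mathrm{GST}=0$, at most $t$ players are silent, and the others follow the protocol and receive $tx$ at step 1 as their only input. A protocol has *latency* $\Lambda$ if, in every basic run, each non-silent player's ledger at step $\Lambda$ contains $tx$ and no other transaction.

**Theorem 1 (Waiting is necessary).** Let $3t<n\le3t+k$ and $\varepsilon<1$. Suppose a protocol has latency $\Lambda$ and, for every partition and adversary, some optimal profile forks with probability at most $\varepsilon$. Then
$$\Lambda\ \ge\ \frac{\ln\big((\alpha+\gamma)/(\alpha+\varepsilon\gamma)\big)}{\ln(1/\delta)} .$$

The proof is in Appendix A. Thus, beyond $n>3t+k$, no protocol of finite latency works for all $\delta<1$.

Call a protocol *certifying* if it has a public test for proofs of ledgers with the following property. In every basic run, some player eventually holds a passing proof for a ledger that contains $tx$ and no other transaction.

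**Theorem 2 (Limit on resilience).** If $n\le2t+k$, then in any certifying protocol a coalition of $t$ Byzantine and at most $k$ rational players can compute passing proofs for two conflicting ledgers. It can do so without communicating with any honest player.

This is the standard simulation argument (compare [8, Theorem 3.5]), given in Appendix B. The attack leaves the real run unchanged, so honest players cannot deter it. The other condition, $n>3t$, is necessary already for $k=0$ [3].

## 5 iRFT: Rational Consensus Protocol

### 5.1 Protocol

**Parameters.** The unit of waiting is the least positive integer $W$ with
$$\delta^W\le\frac{\beta(1-\delta)}{2(\alpha+\gamma)}. \tag{1}$$
Fix positive integers $R_1,R_2,\dots$. Time is divided into consecutive *epochs*. Epoch $e$ has $3R_e+8$ steps, and its leader is player $1+(e\bmod n)$. The coin $c_e$ is uniform on $\{2,\dots,R_e+1\}$. An epoch is *synchronous* if its first step is later than GST.

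**Messages.** A message consists of two sets of signed statements, a *bundle* and a *tip*. An honest player's *store* contains everything it has signed or received in bundles. In every step it sends everyone its whole store as the bundle, with an empty tip. It keeps received tips separately and never relays them. Player $q$ has *shown* $X$ to $p$ if $p$ has received from $q$ a bundle containing $X$.

**Certificates.**

- A *block for slot $j$* consists of transaction batches for slot $j$, signed by the members of a quorum.
- A *level-$r$ certificate for $(j,e,v)$* consists of votes $(j,e,v,r)$ from a quorum. It is *winning* if $r\ge c_e$, and *strong* if $r\ge c_e+1$.
- A *receipt for $(j,v)$* consists of statements $\textsf{done}(j,v)$ from a quorum.

Order the pairs $(e,v)$ lexicographically. Suppose a set $V$ of statements contains a winning certificate for slot $j$. Let $\mathrm{first}_j(V)$ be the least pair $(e,v)$ with such a certificate in $V$. Let $\mathrm{supp}_j(V)$ be the set of all signers of such certificates in $V$. Define
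$$\mathrm{hold}_j(V)=W\left\lfloor\frac{n-|\mathrm{supp}_j(V)|}{d}\right\rfloor\ \le\ W\lfloor t/d\rfloor. \tag{2}$$
Enlarging $V$ cannot increase $\mathrm{first}_j$ or $\mathrm{hold}_j$.

**Rules.** Every player enters slot 1 at step 1. On entering a slot, it signs a batch for that slot, listing all transactions it has received that are not in its ledger. The following rules are for an honest player $p$ in slot $j$ during epoch $e$. Step numbers in parentheses count from the start of the epoch. "Holds" refers to the store.

1. **Propose (step 4).** If $p$ is the leader, it signs one proposal $(j,e,v)$. If it holds level-1 certificates for slot $j$, it takes $v$ from one of highest epoch. Otherwise it takes any block for slot $j$ that it can form, if there is one.

2. **Vote (step 5).** Let $\lambda$ be the highest epoch of a level-1 certificate for slot $j$ that $p$ held at step 1 of this epoch, or $0$ if it held none. Player $p$ votes $(j,e,v,1)$ for one block $v$ satisfying the following conditions, if there is one:
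   - (i) $v$ is a block for slot $j$, and $p$ holds the leader's proposal $(j,e,v)$;
   - (ii) $p$ holds openings of $c_1,\dots,c_{e-1}$ and no winning certificate for slot $j$;
   - (iii) $\lambda=0$, or $p$ holds a level-1 certificate for $(j,e',v)$ with $\lambda\le e'<e$.

3. **Climb (step $3r+2$, for $2\le r\le R_e+1$).** Player $p$ votes $(j,e,v,r)$ if it voted $(j,e,v,r-1)$ and each member of some quorum has shown it a level-$(r-1)$ certificate for $(j,e,v)$. For $r=2$, it must also hold no leader's proposal $(j,e,v')$ with $v'\ne v$.

4. **Reveal (step $3R_e+6$).** Player $p$ signs its share of $c_e$.

5. **Settle (last step).** If $p$ has not yet closed slot $j$, it proceeds as follows.
   - (a) If it holds a receipt for slot $j$, it appends that block. It does the same for as many consecutive slots as it has receipts, and enters the next slot.
   - (b) Otherwise, suppose it holds a winning certificate for slot $j$, and each member of some quorum has shown it openings of all of $c_1,\dots,c_e$. Then $p$ *closes* slot $j$. Let $s$ be the current time and $V_0$ its store. Let $V$, the *evidence*, be $V_0$ together with all tips received so far. Let $v$ be the block of $\mathrm{first}_j(V)$. Player $p$ **appends $v$ at step $s+\mathrm{hold}_j(V)$** and **signs $\textsf{done}(j,v)$ at step $s+\mathrm{hold}_j(V_0)$**.

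   In either case $p$ *settles*, and signs a notice that it settled in epoch $e$.

6. **Advance.** At the first step after signing $\textsf{done}(j,v)$ at which $p$ holds a receipt for slot $j$, it enters slot $j+1$. This is checked before the other rules.

### 5.2 Discussion

**Two timers.** Tips affect which block is appended and when. They do not affect the time at which the choice is announced. The interval between these two times protects a tipper from retaliation.

**Finality proofs.** By (Q1), every receipt has an honest signer, who closed the slot and appended the block before signing. This gives:

- **(F)** Every block in an honest ledger or in a receipt was appended, no later, by an honest player who closed that slot.

Receipts therefore serve as transferable proofs, and conflicting receipts imply a fork.

**Latency.** The wait is zero when more than $n-d$ players have signed the winning certificates seen. If $t<n/3$ and $t+k<n/2$, then $d>t/2$, so the wait is at most $W$. For fixed other parameters, $W=O\big(\frac1{1-\delta}\log\frac1{1-\delta}\big)$ as $\delta\to1$. This matches Theorem 1 up to the logarithm. We make no attempt to optimize communication.

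## 6 Analysis of iRFT

We begin with two claims that involve no incentives. Their proofs are in Appendices C and D.

**Claim 1 (Locking).** Suppose a winning certificate for $(j,e,v)$ exists. Suppose also that either (i) fewer than $n-2t$ players are not honest, or (ii) epoch $e$ is synchronous. Then every winning certificate for slot $j$ from epoch $e$ or later is for $v$.

A rational player *assists* if in every step it does the following:

- It signs its shares of all coins up to the current epoch.
- It signs a batch for each slot for which it has seen an honest batch.
- It signs every vote and $\textsf{done}$ statement that it has seen an honest player sign.
- It sends everyone all it holds, as its bundle.

**Claim 2 (Progress).**

(a) Let $e$ be a synchronous epoch with an honest leader, during which all rational players assist. Suppose that before it begins, no fork has occurred and every honest closing has been followed by its $\textsf{done}$ statement. Then every honest player with a shortest ledger settles at the end of epoch $e$.

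(b) A run with no fork, in which honest players settle infinitely often, is robust.

Part (a) holds whatever the rational players did earlier. In particular, they cannot trade away the ledger's ability to make progress.

Let $L(j,e,v)$ be the highest level at which an honest player votes for $(j,e,v)$, or $0$ if none does. Call epoch $e$ *ambiguous* if $L(j,e,v)\in\{c_e,c_e+1\}$ for some $j$ and $v$.

**Claim 3 (Ambiguity is rare).** Under any strategies, epoch $e$ is ambiguous with probability at most $2n/(dR_e)$.

*Proof.* An opening contains an honest share. Hence the run before the reveal step of epoch $e$ is independent of $c_e$. That part of the run determines every $L(j,e,v)$.

If $L(j,e,v)\ge2$, a level-1 certificate for $(j,e,v)$ exists, and it has at least $d$ honest signers. An honest player votes for at most one pair $(j,v)$ in an epoch. So at most $n/d$ pairs have $L\ge2$. Each accounts for at most two of the $R_e$ values of $c_e\ge2$. ∎

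Let $\mathcal B$ be the event that some non-synchronous epoch is ambiguous. Then
$$\Pr[\mathcal B]\ \le\ \eta:=\sum_{e\text{ not synchronous}}\frac{2n}{dR_e}. \tag{3}$$

The next claim connects a change of block to a shorter wait. It holds in every run, including those in $\mathcal B$.

**Claim 4 (Corrections save time).** Let $V$ be a set of statements from a run that contains a winning certificate for slot $j$. Let $V^+$ be obtained by adding strong certificates from the same run. If $\mathrm{first}_j(V^+)\ne\mathrm{first}_j(V)$, then $\mathrm{hold}_j(V^+)\le\mathrm{hold}_j(V)-W$.

*Proof.* Let $(e,v)=\mathrm{first}_j(V^+)<\mathrm{first}_j(V)$. Then $V$ has no winning certificate for $(j,e,v)$. So one of the added certificates is for $(j,e,v)$, at some level $r\ge c_e+1$.

Consider its honest signers, of whom there are at least $d$. When voting, each held a certificate of level $r-1$, which is winning. By rule 2(ii), none of them votes in slot $j$ in a later epoch. None votes for another block in epoch $e$.

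Every winning certificate for slot $j$ in $V$ is for a pair larger than $(e,v)$. So none of these players belongs to $\mathrm{supp}_j(V)$. The support grows by at least $d$, and (2) gives the claim. ∎

**Definition 2 (Candid strategy).** Let $\sigma_i$ be a strategy of a rational player $i$. Its *candid version* $\sigma_i^+$ runs $\sigma_i$, with one change. To the tip of each message to an honest player, it adds every strong certificate contained in the statements that $i$ has sent or received so far, provided these statements also contain an opening of the relevant coin. The current message counts as sent. A strategy is *candid* if this changes nothing.

A candid player may still equivocate, lend its key and lie to the adversary.

Fix the adversary, a profile $\sigma$, a rational player $i$ and all random choices. Let $\rho$ be the resulting run. Let $\rho^+$ be the run when $i$ alone switches to $\sigma_i^+$.

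Consider a closing of slot $j$ in $\rho$, by player $p$ at step $s$, with evidence $V$. Form $V^+$ by adding the certificates that $\sigma_i^+$ would attach to the messages that $p$ has received from $i$ by step $s$. Call the closing *sensitive* if $\mathrm{hold}_j(V^+)<\mathrm{hold}_j(V)$. In that case the difference is at least $W$. Let $\tau$ be the minimum of $s+\mathrm{hold}_j(V^+)$ over sensitive closings, with $\tau=\infty$ if there are none.

**Lemma 3 (Candor never hurts).** Always $U(\rho^+)\ge U(\rho)$. If $\tau<\infty$ and $\rho$ has no fork by the end of step $\tau$, then
$$U(\rho^+)-U(\rho)\ge\tfrac12\beta\delta^\tau .$$

*Proof.* We first show by induction on the step that, before step $\tau+W$, the runs differ only in the added tips and in the results of sensitive closings.

The added tips are invisible to the adversary and to the other rational players. Honest players read tips only in rule 5(b), to choose a block and the time to append it. At a closing that is not sensitive, Claim 4 shows that both choices are unchanged. The result of a sensitive closing first influences a message when the $\textsf{done}$ statement is signed. This happens at step
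$$s+\mathrm{hold}_j(V_0)\ \ge\ s+\mathrm{hold}_j(V)\ \ge\ s+\mathrm{hold}_j(V^+)+W\ \ge\ \tau+W. \tag{4}$$
This completes the induction. If $\tau=\infty$, the payoffs are equal, so assume $\tau<\infty$.

By (4), a sensitive closing appends nothing in $\rho$ before step $\tau+W$. Three consequences follow.

- The ledgers in the two runs agree before step $\tau$.
- Every append in $\rho$ before step $\tau+W$ also occurs in $\rho^+$, with the same player, step, slot and block.
- At step $\tau$, some player appends in $\rho^+$ while it is still waiting in $\rho$.

If $\rho$ has forked by step $\tau$, so has $\rho^+$. Both then pay $\gamma$ from step $\tau$ onward, and the payoffs are equal.

Otherwise, compare the runs step by step. Since $f$ is increasing and $f\le0<\gamma$, the run $\rho^+$ pays at least as much at every step before $\tau+W$. It pays at least $\beta$ more at step $\tau$. At each later step it pays at most $\alpha+\gamma$ less. By (1),
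$$U(\rho^+)-U(\rho)\ \ge\ \delta^\tau\Big(\beta-\frac{(\alpha+\gamma)\delta^W}{1-\delta}\Big)\ \ge\ \tfrac12\beta\delta^\tau. \qquad\blacksquare$$

Write $g_i(\sigma)=\mathbb E[U(\sigma_i^+,\sigma_{-i})]-\mathbb E[U(\sigma)]$, which is nonnegative by Lemma 3. Let $\varphi$ be the step of the first fork, with $\varphi=\infty$ and $\delta^\varphi=0$ if there is none.

**Lemma 4 (Forks forgo a gain).** For every adversary and profile $\sigma$,
$$\sum_{i\in K}g_i(\sigma)\ \ge\ \frac{\alpha+\gamma}{1-\delta}\;\mathbb E\big[\delta^\varphi\,\mathbf 1_{\neg\mathcal B}\big].$$

*Proof.* Take a run outside $\mathcal B$ that forks at step $\varphi$. By (F), two honest players closed the same slot $j$ and appended different blocks by step $\varphi$. Let the first pairs of their evidence be $(e_1,v_1)<(e_2,v_2)$. Suppose the second player, $p$, closed at step $s$ with evidence $V$, at the end of epoch $e$. Then $e\ge e_2\ge e_1$.

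Since $v_1\ne v_2$, Claim 1 shows that epoch $e_1$ is not synchronous. It is therefore not ambiguous. A winning certificate contains an honest vote, so $L(j,e_1,v_1)\ge c_{e_1}$. Hence $L(j,e_1,v_1)\ge c_{e_1}+2$.

Some honest player thus voted at level $c_{e_1}+2$. By rule 3, each member of a quorum $Q_1$ had shown that player a strong certificate for $(j,e_1,v_1)$. These messages were sent before the reveal step of epoch $e_1$.

Each member of a quorum $Q_2$ showed $p$ openings of $c_1,\dots,c_e$ by step $s$. These messages contain an honest share of $c_e$. So they were sent no earlier than the reveal step of epoch $e$.

By (Q2), there is a non-Byzantine player $i\in Q_1\cap Q_2$. When it sent its message to $p$, it had already sent the strong certificate, and it held an opening of $c_{e_1}$. If $i$ were honest, its bundle would contain that certificate, contradicting $\mathrm{first}_j(V)=(e_2,v_2)$.

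So $i$ is rational, and $\sigma_i^+$ adds the certificate to that message. Then $\mathrm{first}_j(V^+)\le(e_1,v_1)<\mathrm{first}_j(V)$. By Claim 4, the closing is sensitive for $i$, and
$$\tau\le s+\mathrm{hold}_j(V)-W\le\varphi-W.$$
By Lemma 3 and (1), switching to $\sigma_i^+$ gains at least
$$\tfrac12\beta\delta^{\varphi-W}\ge\delta^\varphi\,\frac{\alpha+\gamma}{1-\delta}$$
on this run. No player's switch loses on any run. Summing over players and taking expectations proves the lemma. ∎

**Lemma 5 (Optimal play does not stall).** An optimal profile exists. Under any optimal profile, almost surely either a fork occurs or honest players settle infinitely often.

*Proof.* A pure profile chooses one of finitely many actions at each of countably many histories. The set of pure profiles is therefore compact in the product topology. Each $\mathbb E[u_x]$ depends on finitely many coordinates, and the discounted series converges uniformly. So $\mathbb E[U]$ is continuous and attains its maximum. Randomized profiles are mixtures of pure ones and cannot do better.

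Suppose that an optimal $\sigma$ violates the second statement. For a synchronous epoch $e_0$ and $e>e_0$, let $A_e$ be the event that no honest player settles in epochs $e_0,\dots,e-1$. Let $A_\infty=\bigcap_eA_e$. We can choose $e_0$ so that
$$\pi:=\Pr[A_\infty\text{ and no fork}]>0 .$$

Put $D=W\lfloor t/d\rfloor$. Take an epoch $e$ with an honest leader that starts more than $D$ steps after epoch $e_0$ starts. Let $z$ be its last step. At its first step, every rational player knows from the honest notices whether $A_e$ holds. Let $\sigma'$ agree with $\sigma$, except that on $A_e$ all rational players assist from epoch $e$ onward.

On $A_e$, all honest timers have expired before epoch $e$. Under either profile, nothing is appended in that epoch before step $z$. So the two profiles pay the same before step $z$. There are four cases.

- Outside $A_e$, nothing changes.
- On $A_\infty$ with a fork, the fork precedes epoch $e$, and the payoffs are equal.
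- On $A_\infty$ without a fork, $\sigma$ pays the minimum $f(\emptyset)$ at every step from $z$ onward. By Claim 2(a), $\sigma'$ produces an append by step $z+D$, and so gains at least $\beta\delta^{z+D}$.
- On $A_e\setminus A_\infty$, the profile $\sigma'$ loses at most $\delta^z(\alpha+\gamma)/(1-\delta)$.

The expected gain is therefore at least
$$\delta^z\Big(\pi\beta\delta^{D}-\frac{\alpha+\gamma}{1-\delta}\Pr[A_e\setminus A_\infty]\Big).$$
Since $\Pr[A_e\setminus A_\infty]\to0$, this is positive for large $e$, contradicting optimality. ∎

**Theorem 6 (Rational ABC without collateral).** Let $n>\max(3t,2t+k)$, and let $\eta$ be as in (3). In the model of Sections 3 and 4, iRFT satisfies the following for every partition and adversary.

1. If at most $t$ players deviate, every run is robust for the others. If fewer than $n-2t$ deviate, the others never fork.
2. A fork has probability at most $\eta$ in every Nash equilibrium, in every profile of undominated strategies, and in every profile of candid strategies.
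3. An optimal profile exists. Under every optimal profile, the run is robust with probability at least $1-\eta$.
4. The protocol is certifying, and has latency $\sum_{e\le t+1}(3R_e+8)+W\lfloor t/d\rfloor$.

For any $\varepsilon>0$, the choice $R_e=\lceil 2ne(e+1)/(d\varepsilon)\rceil$ gives $\eta\le\varepsilon$ for every GST. The constant choice $R_e=R$ gives $\eta=\frac{2n}{dR}\big\lceil\frac{\mathrm{GST}}{3R+8}\big\rceil$.

*Proof.* (1) Regard everyone who follows the protocol as honest. If fewer than $n-2t$ players deviate, Claim 1(i) and (F) exclude forks. If at most $t$ deviate, we may take $K=\emptyset$. Were there only finitely many settlements, Claim 2(a) would produce another in a late epoch with an honest leader. Claim 2(b) now applies.

(2) In each case, $g_i(\sigma)=0$ for all $i$. This is immediate for equilibria and for candid profiles. For undominated strategies, $g_i(\sigma)>0$ together with Lemma 3 would mean that $\sigma_i^+$ dominates $\sigma_i$. Lemma 4 then shows that forks outside $\mathcal B$ have probability zero, and (3) gives the bound.

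(3) An optimal profile is a Nash equilibrium. Combine part 2, Lemma 5 and Claim 2(b).

(4) In a basic run, the first epoch with a non-silent leader is among the first $t+1$. By Claim 2(a), every non-silent player closes slot 1 at its end. Each appends a block containing $tx$ within $W\lfloor t/d\rfloor$ further steps. Their $\textsf{done}$ statements form a receipt.

The two values of $\eta$ follow from (3), using $\sum_{e\ge1}1/(e(e+1))=1$ for the first. ∎

**Unequal players.** Lemma 3 holds separately for any player with its own function $f$ obeying the same bounds, a fork payoff in $[0,\gamma]$, and a discount factor in $(0,\delta]$. The proof of Lemma 4 still finds a player who strictly gains. Part 2 thus needs only bounds on the payoffs. One player's candor also weakly benefits every other rational player on every run, so they have no interest in the trigger strategies of [1].

**Observable ledgers.** Suppose everyone can watch the honest ledgers. Let honest players run iRFT internally and publish each append $W$ steps later. The first difference between $\rho$ and $\rho^+$ then becomes visible at step $\tau+W$, which is all that Lemma 3 needs. Payoffs on the published ledgers equal a constant plus $\delta^W$ times the internal payoffs. Theorem 6 therefore holds with $W$ added to the latency.

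## 7 Conclusion & Future Work

When fork-seeking players value timely progress, confirmation time can do the work of collateral. In our model it raises the resilience of partially synchronous ABC from $n>3t+k$ to $n>\max(3t,2t+k)$. Safety holds in every equilibrium up to a chosen error, and the optimal equilibria are also live. The threshold is optimal for certifying protocols, and the dependence of the wait on the discount factor is nearly optimal.

**Future Work.** This is a feasibility result, since the necessary wait is long for patient players. Combining shorter waits with small deposits is a natural next step. We do not know whether the error can be made negligible with epochs of fixed length. We also leave open the case of rational players who do not know who is honest, and that of non-certifying protocols with $n\le2t+k$.

## Appendix A: Proof of Theorem 1

Split the players into sets $X,Y,T$ of size $t$ and a set $K$ of size $n-3t\le k$. Let $H=X\cup Y$. The adversary sets $\mathrm{GST}=\Lambda$ and withholds messages between $X$ and $Y$ until step $\Lambda+1$. All other messages take one step. It gives $tx$ to $X$, a different transaction $tx'$ to $Y$, and both to everyone else.

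Each Byzantine player runs two copies of the protocol. The first has input $tx$ and communicates only with $X$ and with other first copies. The second has input $tx'$ and communicates only with $Y$ and with other second copies.

Consider the profile in which the rational players do the same. Through step $\Lambda$, the players in $X$ see a basic run for $tx$ with $Y$ silent. Those in $Y$ see a basic run for $tx'$ with $X$ silent. At step $\Lambda$, each side's ledgers contain a transaction that the other side's lack. Neither is a prefix of the other, so a fork has occurred. This profile earns
$$(1-\delta)\,\mathbb E[U]\ge-\alpha(\delta-\delta^\Lambda)+\gamma\delta^\Lambda .$$

Since $f\le0$, a profile that forks with probability at most $\varepsilon$ has $(1-\delta)\mathbb E[U]\le\varepsilon\gamma\delta$. If such a profile is optimal, then
$$(\alpha+\gamma)\delta^{\Lambda-1}\le\alpha+\varepsilon\gamma .$$
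Taking logarithms gives the bound. ∎

## Appendix B: Proof of Theorem 2

Since $t+k\ge n-t$, the coalition can consist of $n-t$ players. Using only its members' setup information, it privately simulates two basic runs in which everyone else is silent. One is for $tx$ and the other for $tx'\ne tx$. Each simulation produces a passing proof. Each of the two ledgers contains a transaction that the other lacks, so they conflict. ∎

## Appendix C: Proof of Claim 1

Every certificate contains an honest vote, and that voter was shown certificates of all lower levels. Since $c_e\ge2$, there is a level-2 certificate $C$ for $(j,e,v)$. It suffices to show that any level-1 certificate $C'$ for $(j,e',v')$ with $e'\ge e$ has $v'=v$. We use induction on $e'$.

Choose honest signers $q$ of $C$ and $p$ of $C'$. In case (i), the two quorums share an honest player, and we take $p=q$. In either case, anything that one of them holds at a step of epoch $e$, the other holds by the next step.

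Suppose $e'=e$. Then $p$ held the proposal for $v'$ at step 5 of the epoch. So $q$ held it at step 8, when it cast its level-2 vote for $v$. Rule 3 forces $v'=v$.

Suppose $e'>e$. Player $q$ held a level-1 certificate for $(j,e,v)$ at step 8 of epoch $e$. So $p$ held it at the start of epoch $e'$, and its value of $\lambda$ was at least $e$. By rule 2(iii), there is a level-1 certificate for $(j,e'',v')$ with $e\le e''<e'$. The induction hypothesis gives $v'=v$. ∎

## Appendix D: Proof of Claim 2

**(a)** Steps are counted within epoch $e$. The set $H\cup K$ is a quorum. At step 1, its members have everything that honest players held before the epoch. By step 2, they have openings of all earlier coins. They have an opening of $c_e$ by step $3R_e+7$, and have shown all the openings to every honest player by the last step. So an honest player in a slot that it has not closed will settle if it holds a receipt or a winning certificate for that slot.

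Let $p$ have a shortest ledger, of length $j-1$. We first show that $p$ is in slot $j$ by step 2. This is clear for $j=1$. If $j>1$ and some honest player has already left slot $j-1$, then that player holds a receipt for it, which $p$ receives. Otherwise, all honest players have closed slot $j-1$. As there is no fork, they have signed the same $\textsf{done}$ statement. The rational players copy it at step 1, so $p$ has a receipt at step 2. Also, $p$ has not closed slot $j$, because every earlier closing has already appended its block.

If some honest ledger is longer, its owner holds a receipt or a winning certificate for slot $j$. Player $p$ receives it and settles. Otherwise, all honest players are in slot $j$ by step 2. If one of them holds a winning certificate for slot $j$ at step 5, all receive it and settle. Assume that none does.

The rational players sign batches for slot $j$ by step 3, so the leader can propose at step 4. By then it holds every honest player's store from step 1. Its proposal therefore satisfies rule 2(iii) for all of them, and any supporting certificate is in its bundle. The proposed value is a block for slot $j$, because the leader formed it or an honest player voted for it earlier. So all honest players vote for it at step 5.

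Whenever all honest players vote at some level, the rational players copy the vote one step later. All of $H\cup K$ hold the certificate after two steps, and have shown it after three. The leader signs no second proposal. So all honest players climb to level $R_e+1\ge c_e$. They hold a winning certificate by step $3R_e+7$, and settle.

**(b)** Some honest player settles infinitely often. It therefore passes every slot and holds a receipt for each. Every honest player eventually receives these receipts, and passes every slot by rules 5 and 6. There is no fork, so all honest ledgers converge to the same infinite sequence.

Suppose all honest players have received $tx$ by step $x$. Choose a slot $j$ that none of them has entered by then. By (F), the value in slot $j$ has a winning certificate. So an honest player voted for it, and it is a block for slot $j$. By (Q1), it contains an honest batch, which was signed after step $x$. Either that batch contains $tx$, or $tx$ was already in its signer's ledger. In both cases, $tx$ appears in the common ledger. ∎
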